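# String stable integral control of vehicle platoons without communication or a reference signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a constant-spacing platoon needs neither communication nor a reference signal to have a disturbance gain independent of its length $N$. Every vehicle runs the same linear controller with three integrators, driven by exact measurements of the gap ahead, the gap behind and its own speed. Under three conditions on the gains, the spacing errors and speed deviations are bounded, uniformly in $N$, by the initial errors, the variation of the leader's speed and the time-varying disturbances acting on all vehicles. Constant disturbances are rejected. Transients decay in a time of order $N$, which is optimal. The masses may be different and unknown within known bounds. Lipschitz drag, actuator lag and delay are admitted when the product of drag slope and latency is small. Conversely, consider identical communication-free linear controllers of finite sensing range that keep constant spacing. With zero, one or two integrators, the least possible growth of the gain is of order $N$, $\sqrt N$ or $\log N$, respectively. In this class, three integrators are therefore necessary and sufficient.

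## 1 Introduction

Vehicle platoons are a standard example of a large system controlled through local information. Their study goes back to [1], and it is well known that stability for each length does not prevent errors from growing with the length. String stability [2] excludes such growth. Disturbance string stability (DSS) [3] also requires a length-independent gain from disturbances that act on all vehicles at once.

What can be achieved depends on the spacing policy and on the available information. With constant spacing, linear predecessor following and symmetric bidirectional control amplify disturbances [4, 5]. Lower bounds involving the settling performance hold for wider linear classes [6]. With only relative measurements, even nonlinear communicating controllers fail if they are identical and digital [7]. Positive results are available with a time headway, both for PID control in the energy norm [8] and for funnel control with practical bounds [9].

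For constant spacing, symmetric position coupling with asymmetric velocity coupling produces two travelling waves [10, 11] and reduces the growth of the gain to linear order [12]. Bounded gains are known when the disturbances act on the leading vehicles only [13, 14], and [14] leaves arbitrary disturbances open. Serial consensus [15] bounds the response to initial conditions uniformly in the length.

The DSS designs of [3, 16] use information about the leader. Silva, Donaire, McFadyen and Ford [17] added integral action to [16] in order to reject constant disturbances, and actuator dynamics were included in [18]. In these designs every vehicle knows the reference trajectory. Removing this knowledge is the problem stated at the end of [17].

The main contribution of this paper is a solution of that problem, with errors measured by gaps and speeds, together with a converse. Theorem 1 gives a controller with three integrators whose gain is independent of the length. It uses exact onboard measurements, including the vehicle's own speed, which places it outside the scope of [7]. Theorem 2 and Proposition 3 determine the optimal growth of the gain for identical linear controllers with fewer integrators. Integral action thus has a role beyond the removal of steady-state errors: it replaces the reference.

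The coupling used below is a special case of the one in [10, 12]. Its factorisation into two first-order chains follows the idea of serial consensus [15]. Poisson estimates, Puiseux expansions and wave packets are classical tools, familiar from the stability theory of difference schemes (see, e.g., [19]). The new ingredient is an integral loop that makes disturbances enter the waves as third differences, whose effects are summable along the string.

Section 2 formulates the problem and Section 3 presents the design. Section 4 proves the lower bounds, and Section 5 shows that they are attained. Section 6 concludes.

## 2 Notation and Problem Formulation

### 2.1 Notation

We write $|\cdot|$ for the maximum norm of a vector and for the induced matrix norm, $\mathbf 1_j$ for the $j$th unit vector, and $D=d/dt$. Let $Z$ be the $N\times N$ matrix with ones on the first subdiagonal and zeros elsewhere, and let $L=I-Z$. For $\omega\ge0$, define

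$$\|x\|_{\omega,t}=\operatorname*{ess\,sup}_{0\le\tau\le t}e^{-\omega(t-\tau)}|x(\tau)|.$$

In this norm, convolution with a matrix kernel $H$ has gain at most $\max_i\sum_j\int_0^\infty e^{\omega\tau}|H_{ij}(\tau)|\,d\tau$. Constants denoted by $C$ and $c$ are positive and independent of $N$.

### 2.2 Problem Formulation

A leader with position $q_0$ and speed $v_0$ is followed by $N\ge1$ vehicles with dynamics

$$\dot q_i=v_i,\qquad m_i\dot v_i=F_i+f_i(v_i)+\bar w_i+w_i(t),\qquad \tau_i\dot F_i(t)=u_i(t-h_i)-F_i(t).\tag{1}$$

The masses lie in $[\underline m,\overline m]$ with $\underline m>0$. The drag terms $f_i$ have Lipschitz constant $\Lambda$. The lags and delays satisfy $\tau_i,h_i\ge0$ and $\tau_i+h_i\le\bar\tau$. Only these bounds are known. The platoon model of [17] is the case $\Lambda=\bar\tau=0$.

The disturbances $\bar w_i$ are constant, while $w_i$ and $v_0$ are measurable and locally bounded. We take $F_i(t)=u_i(t)=u_i(0)$ for $t\le0$. Any other bounded actuator history adds a vanishing force, which can be included in $w_i$.

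The spacing errors are $e_i=q_{i-1}-q_i-\delta$, where $\delta$ is constant, and we set $e_{N+1}=0$. Vehicle $i$ measures $e_i$, $e_{i+1}$ and $v_i$ exactly. It receives no messages and does not know $N$ or the cruise speed.

**Definition 1 (Reference-Free DSS).** The closed loop is *reference-free DSS* if there are $C,c>0$ with the following property. For every $N$, every $v^\star\in\mathbb R$ and every $\bar w$, there is a steady motion with $e_i=0$ and $v_i=v^\star$. The deviation $z$ of the gaps, speeds and controller states from this motion satisfies

$$|z(t)|\le C\Big(e^{-ct/N}|z(0)|+\sup_{\tau\le t}|v_0(\tau)-v^\star|+\sup_{\tau\le t}|w(\tau)|\Big)\tag{2}$$

for all initial conditions, all inputs and all $t\ge0$.

This differs from the definition in [17] in two respects. First, it measures gaps rather than positions relative to the leader. Positions are treated in Corollary 1.

Second, the decay time is proportional to $N$. No controller can improve this order while keeping the speeds bounded uniformly in $N$. Indeed, let $v_0\equiv v^\star$ and $e_i(0)=\varepsilon>0$ for all $i$, and suppose that $|v_N-v^\star|\le C\varepsilon$. Since $\sum_i\dot e_i=v_0-v_N$, we have $\max_ie_i(t)\ge\varepsilon(1-Ct/N)$.

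We propose the controller

$$\begin{aligned}
u_i&=-k\,(y_i+2\eta_i+\zeta_i), & y_i&=v_i-ae_i+be_{i+1}-\theta_i,\\
\dot\theta_i&=ab\,(e_i-e_{i+1}), & \dot\eta_i&=ay_i,\qquad \dot\zeta_i=a\eta_i .
\end{aligned}\tag{3}$$

The signal $ae_i-be_{i+1}+\theta_i$ is the speed of a locally generated virtual vehicle. The input $u_i$ is a PID law for the position relative to that vehicle. The problem is to choose $a$, $b$ and $k$ so that (2) holds.

## 3 Controller Design

### 3.1 Sufficient Conditions for String Stability

Let $\rho=b/a$. The conditions are:

**C1** $\;0<b<a$;

**C2** $\;k\ge\kappa\,(a\overline m+\Lambda)$;

**C3** $\;12k\bar\tau\le\underline m$.

Here $\kappa\ge1$ depends only on $\rho$ and is fixed in the proof of Theorem 1. If $12\kappa\Lambda\bar\tau<\underline m$, the conditions can be met by taking $a$ small. This covers any drag slope when $\bar\tau=0$, and any lag and delay when $\Lambda=0$.

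The closed loop is a globally Lipschitz retarded system, so its solutions exist for all time. Its steady motion at speed $v^\star$ is

$$e_i=\eta_i=0,\qquad v_i=\theta_i=v^\star,\qquad \zeta_i=\zeta_i^\star=(f_i(v^\star)+\bar w_i)/k .$$

We set $z=(ae,\;v-v^\star,\;\theta-v^\star,\;\eta,\;\zeta-\zeta^\star)$, where scalars are subtracted componentwise. After passing to deviations, we may and do assume in all proofs that $v^\star=0$, $\bar w=0$ and $f_i(0)=0$.

Throughout this section,

$$\omega=\frac{b(1-\rho)}{6N}.$$

For fixed $t$ we abbreviate $\|\cdot\|=\|\cdot\|_{\omega,t}$ and put

$$X=\|(ae,v,\theta)\|,\qquad Y=\|(y,\eta,\zeta)\|,\qquad V=\|v_0\|,\qquad E=e^{-\omega t}|z(0)|.$$

All these quantities are finite.

**Lemma 1 (Decay of Differences).** *For $t>0$ and $\nu=0,1,2,3$,*

$$|e^{-tL}|\le2e^{-t/(2N)},\qquad |L^\nu e^{-tL}|\le2e^{-t/(4N)}\min\{2,\sqrt{6/t}\}^{\nu}.\tag{4}$$

*In particular, $\int_0^\infty e^{t/(4N)}|L^3e^{-tL}|\,dt\le72$. The same bounds hold for $L^T$.*

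*Proof.* Let $\pi_j=e^{-t}t^j/j!$ and $\pi_{-1}=0$. Then $e^{-tL}=\sum_{j<N}\pi_jZ^j$, so $|e^{-tL}|\le1$. For $x=1-1/(2N)$ we have $x^N\ge1/2$, and hence

$$\sum_{j<N}\pi_j\le x^{-N}\sum_{j\ge0}\pi_jx^j\le2e^{-t/(2N)}.$$

Since $\pi_{j-1}=(j/t)\pi_j$ and the Poisson distribution has mean and variance $t$, the Cauchy–Schwarz inequality gives

$$|Le^{-tL}|\le\sum_{j\ge0}|\pi_j-\pi_{j-1}|=\sum_{j\ge0}\pi_j\,|1-j/t|\le t^{-1/2}.$$

Also $|Le^{-tL}|\le2$. For $\nu\ge1$, (4) follows from $L^\nu e^{-tL}=e^{-tL/2}(Le^{-tL/(2\nu)})^\nu$. The integral bound follows by splitting the integral at $t=3/2$. Reversing the order of the coordinates turns $L$ into $L^T$. ∎

### 3.2 String Stable Control without a Reference

We first study the kinematic equations

$$\begin{aligned}
\dot e_i&=v_{i-1}-v_i, & v_i&=ae_i-be_{i+1}+\theta_i+y_i,\\
\dot\theta_i&=ab(e_i-e_{i+1}), & \dot\eta&=ay,\qquad\dot\zeta=a\eta,
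\end{aligned}\tag{5}$$

in which $y$ and $v_0$ are regarded as inputs.

**Proposition 1 (Wave Estimate).** *Assume C1. There is $M=M(\rho)$ such that every solution of (5) satisfies*

$$X\le M\big(e^{-\omega t}|(ae(0),\theta(0))|+V+Y\big).\tag{6}$$

*Proof.* Define

$$\beta_i=\theta_i+ae_i,\qquad\alpha_i=\theta_i-be_{i+1}\quad(1\le i\le N),\qquad\beta_0=v_0+be_1 .$$

The vectors $\alpha$ and $\beta$ collect the entries $1,\dots,N$. By (5), $v_i+be_{i+1}=\beta_i+y_i$ and $v_i-ae_i=\alpha_i+y_i$. Therefore

$$\dot\beta_i=a\big[(v_{i-1}+be_i)-(v_i+be_{i+1})\big],\qquad 
\dot\alpha_i=b\big[(v_{i+1}-ae_{i+1})-(v_i-ae_i)\big],$$

where the second identity is for $i<N$. At the tail, $\dot\alpha_N=abe_N=b(\beta_N-\alpha_N)$. In vector form,

$$\begin{aligned}
\dot\beta&=-aL(\beta+y)+a\beta_0\mathbf 1_1,\\
\dot\alpha&=-bL^T(\alpha+y)+b(\beta_N+y_N)\mathbf 1_N,\\
\dot e_1&=-ae_1+v_0-(\alpha_1+y_1).
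\end{aligned}\tag{7}$$

Thus $\beta$ travels towards the tail and $\alpha$ towards the leader. The two waves interact only at the ends.

Next we use the integral states to change coordinates:

$$\tilde\beta=\beta+L\eta-L^2\zeta,\qquad \tilde\alpha=\alpha+\rho L^T\eta-\rho^2(L^T)^2\zeta .$$

Differentiating, we obtain

$$\begin{aligned}
\dot{\tilde\beta}&=-aL\tilde\beta-aL^3\zeta+a\beta_0\mathbf 1_1,\\
\dot{\tilde\alpha}&=-bL^T\tilde\alpha-b\rho^2(L^T)^3\zeta+b(\beta_N+y_N)\mathbf 1_N .
\end{aligned}\tag{8}$$

Because $\omega\le b/(4N)\le a/(4N)$, Lemma 1 bounds the gain from $\zeta$ in either equation by $72$.

The entries of the boundary kernel $ae^{-atL}\mathbf 1_1$ are $ae^{-at}(at)^j/j!$ for $0\le j<N$. Their integrals against $e^{\omega t}$ equal $(1-\omega/a)^{-j-1}$, which is at most

$$g=(1-\omega/b)^{-N}.$$

The same bound holds for the boundary kernel of $\tilde\alpha$, and for the kernel $ae^{-at}$.

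Finally, $\|\tilde\beta-\beta\|\le6Y$ and $\|\tilde\alpha-\alpha\|\le6Y$. Variation of constants in (8) and in the last line of (7) now gives

$$\begin{aligned}
\|\beta\|&\le2e^{-\omega t}|\beta(0)|+90Y+g\,(V+\rho\,a\|e_1\|),\\
\|\alpha\|&\le2e^{-\omega t}|\alpha(0)|+90Y+g\,(\|\beta\|+Y),\\
a\|e_1\|&\le ae^{-\omega t}|e_1(0)|+g\,(V+\|\alpha\|+Y).
\end{aligned}\tag{9}$$

By Bernoulli's inequality, $g\le6/5$, and the gain around this loop is

$$\rho g^3\le\frac{\rho}{1-3N\omega/b}=\frac{2\rho}{1+\rho}<1 .$$

Hence $\|\alpha\|$ and $\|\beta\|$ obey a bound of the form (6). From $\beta_i-\alpha_i=ae_i+be_{i+1}$ we get $(1-\rho)a|e|\le|\alpha|+|\beta|$. The identities $\theta=\beta-ae$ and $v=\alpha+ae+y$ complete the proof. ∎

The third power of $L$ in (8) is essential: $\nu=3$ is the first value for which $t^{-\nu/2}$ is integrable at infinity. It remains to bound $Y$.

**Proposition 2 (Integral Loop Estimate).** *Assume C1–C3 with any $\kappa\ge1$. There is an absolute constant $C_0$ such that the closed loop (1), (3) satisfies*

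$$Y\le C_0\Big(E+\frac{\|w\|}{k}+\frac{X+Y+V}{\kappa}\Big).\tag{10}$$

*Proof.* Put $\sigma=y+2\eta+\zeta$, so that $u=-k\sigma$. We have $\dot y_i=\dot v_i-\phi_i$, where

$$\phi_i=a(v_{i-1}-v_i)+b(v_{i+1}-v_i)+ab(e_i-e_{i+1}),\qquad v_{N+1}:=v_N .\tag{11}$$

Consequently,

$$m_i\dot\sigma_i=-k\sigma_i+\Delta_i+d_i,\tag{12}$$

with

$$\Delta_i=F_i-u_i,\qquad d_i=w_i+f_i(v_i)+m_i(2ay_i+a\eta_i-\phi_i).$$

Since $\|\phi\|\le a(6X+V)$, condition C2 gives

$$\|d\|\le\|w\|+\frac{6k}{\kappa}(X+Y+V).\tag{13}$$

The signal $\Delta_i$ is the convolution of $-\dot u_i$ with the kernel that equals $1$ on $[0,h_i]$ and $e^{-(t-h_i)/\tau_i}$ afterwards. The latter part is absent if $\tau_i=0$. By C2 and C3, $\omega\le a/6\le k/(6\overline m)$ and $\omega\bar\tau\le1/72$. The weighted integral of the kernel is therefore at most $2\bar\tau$, and

$$\|\Delta_i\|\le2\bar\tau k\|\dot\sigma_i\|\le\tfrac16m_i\|\dot\sigma_i\|.$$

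On the other hand, (12) gives

$$\begin{aligned}
k\|\sigma_i\|&\le ke^{-\omega t}|\sigma_i(0)|+2(\|\Delta_i\|+\|d_i\|),\\
m_i\|\dot\sigma_i\|&\le ke^{-\omega t}|\sigma_i(0)|+3(\|\Delta_i\|+\|d_i\|).
\end{aligned}$$

It follows that $\|\Delta_i\|\le\frac k3e^{-\omega t}|\sigma_i(0)|+\|d_i\|$, and then

$$\|\sigma_i\|\le2e^{-\omega t}|\sigma_i(0)|+\frac4k\|d_i\|.\tag{14}$$

Finally, $(1+D/a)^2\zeta=\sigma$, with $\eta=D\zeta/a$ and $y=D^2\zeta/a^2$. This filter has a double pole at $-a$, and $\omega\le a/6$. Hence $Y\le C(E+\|\sigma\|)$ with an absolute constant. Combining this with (13), (14) and $|\sigma(0)|\le7|z(0)|$ proves (10). ∎

**Theorem 1 (Reference-Free DSS of the Platoon).** *For each $\rho\in(0,1)$ there are constants $\kappa$ and $C$, depending only on $\rho$, with the following property. If C1–C3 hold, then for all $N$, $v^\star$, $\bar w$, initial conditions and inputs, the closed loop (1), (3) satisfies*

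$$|z(t)|\le\|z\|_{\omega,t}\le C\Big(e^{-\omega t}|z(0)|+\|v_0-v^\star\|_{\omega,t}+\frac1k\|w\|_{\omega,t}\Big),\qquad\omega=\frac{b(1-\rho)}{6N}.\tag{15}$$

*In particular, it is reference-free DSS. If $w(t)\to0$ and $v_0(t)\to v^\star$, then $z(t)\to0$.*

*Proof.* By Proposition 1, $X\le M(E+V+Y)$. Take $\kappa\ge\max\{1,2C_0(M+1)\}$. Then (10) gives

$$Y\le C_0(E+\|w\|/k)+\tfrac12(E+V+Y).$$

This bounds $Y$, and hence $X$, as claimed. The last assertion holds because the weighted norm of a bounded vanishing signal tends to zero. ∎

The control effort is also bounded uniformly in $N$, since $u_i$ differs from its steady value by at most $7k|z|$.

The estimate in [17] concerns the position errors $x_i=q_i-q_0+i\delta$. Their disturbance gain can also be made independent of $N$, by means of one more integrator.

**Corollary 1 (Position Errors).** *Add the state $\dot\xi_i=a\zeta_i$ to (3) and use $u_i=-k(y_i+3\eta_i+3\zeta_i+\xi_i)$. The steady values are now $\zeta_i^\star=0$ and $\xi_i^\star=(f_i(v^\star)+\bar w_i)/k$, and $z$ includes $\xi-\xi^\star$. After increasing $\kappa$ and $C$, Theorem 1 remains valid. If in addition $v_0\equiv v^\star$, then*

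$$a|x(t)|\le Ce^{-\omega t}\big(a|x(0)|+|z(0)|+N|\theta(0)-v^\star|\big)+\frac Ck\|w\|_{\omega,t}.\tag{16}$$

*Proof.* Include $\xi$ in $Y$ and put $\sigma=(1+D/a)^3\xi$. In (12), the term $2ay_i+a\eta_i$ becomes $a(3y_i+3\eta_i+\zeta_i)$. Proposition 2 and Theorem 1 follow as before, with larger constants.

The equations for $(e,\theta)$ in (5) are linear, and $x_i=-\sum_{j\le i}e_j$. By Proposition 1, the response to $\theta(0)$ alone contributes at most $NMe^{-\omega t}|\theta(0)|$ to $a|x(t)|$. We subtract this response, so that (5) holds with $\theta(0)=0$ and the same $y$. Define

$$\hat v=ax,\qquad\hat e=a\int_0^te,\qquad\hat\theta=ax(0)-\eta(0)+a\int_0^t\theta,\qquad \hat v_0=0.$$

Then $\dot{\hat e}_i=\hat v_{i-1}-\hat v_i$ and $\dot{\hat\theta}_i=ab(\hat e_i-\hat e_{i+1})$. The signal $\hat v_i-a\hat e_i+b\hat e_{i+1}-\hat\theta_i$ has derivative $ay_i$ and initial value $\eta_i(0)$, so it equals $\eta_i$.

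The new variables thus solve (5) with $(\eta,\zeta,\xi)$ in place of $(y,\eta,\zeta)$. Proposition 1 gives

$$a|x(t)|\le M\big(e^{-\omega t}|ax(0)-\eta(0)|+\|(\eta,\zeta,\xi)\|\big),$$

and (15) yields (16). ∎

The controller (3) is also string stable in the energy norm used in much of the earlier literature.

**Corollary 2 (Energy Gain).** *Assume C1–C3, with $\kappa=\kappa(\rho)$ sufficiently large. If $z(0)=0$ and $v_0\equiv v^\star$, then the closed loop (1), (3) satisfies*

$$\sum_{i=1}^N\int_0^\infty\big(a^2e_i^2+(v_i-v^\star)^2\big)dt\le\frac{C(\rho)}{k^2}\sum_{i=1}^N\int_0^\infty w_i^2\,dt .$$

*Proof.* Let $A=\alpha+y$, $B=\beta+y$, $\lambda=a/(s+a)$ and $\mu=b/(s+b)$. In the Laplace domain, (7) reads

$$B_i=\lambda B_{i-1}+(1-\lambda)y_i,\qquad A_i=\mu A_{i+1}+(1-\mu)y_i,$$

with $B_0=-\rho\lambda A_1$ and $A_{N+1}=B_N$. Moreover, $y=(1-\lambda)^2\sigma$.

On the imaginary axis these equations have the form $(B,A)=\Pi(B,A)+\Theta$. Here $\Pi$ is a weighted permutation matrix with weights of modulus at most $|\lambda|$, and $|\Theta|_2\le\sqrt2\,|y|_2$ in the Euclidean norm. Since $|1-\lambda|^2=1-|\lambda|^2$, for $s\ne0$ we get

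$$|(B,A)|_2\le\sqrt2\,\frac{1-|\lambda|^2}{1-|\lambda|}\,|\sigma|_2\le2\sqrt2\,|\sigma|_2 .$$

The map from $\sigma$ to $(B,A)$ is causal, and it is stable by Proposition 1. Its $L_2$ gain on every interval $[0,t]$ is therefore at most $2\sqrt2$.

Write $\|\cdot\|_2$ for the $L_2[0,t]$ norm with squares summed over the vehicles. From $ae_i+be_{i+1}=B_i-A_i$ and $v=A+ae$, we obtain $\|(ae,v,y,\eta)\|_2\le C(\rho)\|\sigma\|_2$. By Young's inequality, the derivation of (14) is also valid in $L_2[0,t]$. Hence

$$\|\sigma\|_2\le\frac4k\|d\|_2\le\frac4k\|w\|_2+\frac{C(\rho)}\kappa\|\sigma\|_2 .$$

Take $\kappa\ge2C(\rho)$ and let $t\to\infty$. ∎

## 4 Necessity of Integral Action

We now consider unit masses without drag, lag or delay. In deviations from a steady motion, $\ddot q_i=u_i+w_i$ and $e_i=q_{i-1}-q_i$. Fix a sensing range $r\ge1$, and suppose that

$$u_i=\sum_{|l|\le r}K_l(s)\,q_{i+l},\qquad r<i\le N-r,\tag{17}$$

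where the $K_l(s)/s$ are proper real rational functions independent of $i$ and $N$. The other $2r$ vehicles may use arbitrary laws of this form that involve only existing vehicles and may depend on $i$ and $N$. The class includes every proper finite-dimensional linear time-invariant feedback from gaps and speeds within a fixed range, with identical interior vehicles and no communication.

Let $G_N\in[0,\infty]$ be the least constant such that, from rest,

$$\sup_t|e(t)|\le G_N\sup_t|(v_0(t),w(t))| .$$

Define the integer $\ell$ by

$$S(s)=\frac1{s^2-\sum_lK_l(s)}\sim\text{const}\cdot s^{\ell}\qquad(s\to0),$$

with a nonzero constant. The function $S$ is the displacement of an endless string under a force common to all vehicles. Thus $\ell\ge1$ means that this response has zero DC gain, as when a constant slope causes no permanent displacement. For (3), $S=s/(s^3+k(s+a)^2)$ and $\ell=1$.

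**Theorem 2 (Lower Bounds).** *For every controller (17) there is $c>0$ such that, for all sufficiently large $N$,*

$$G_N\ge\begin{cases}cN&\text{if }\ell\le-2,\\ c\sqrt N&\text{if }\ell=-1,\\ c\log N&\text{if }\ell=0.\end{cases}\tag{18}$$

*Proof.* Let $\chi$ be the monic least common denominator of the $K_l$. Define polynomials $P_l$ by

$$Q(s,\varphi)=\sum_{|l|\le r}P_l(s)e^{\mathrm il\varphi}=\chi(s)\Big(s^2-\sum_{|l|\le r}K_l(s)e^{\mathrm il\varphi}\Big).$$

The polynomial $Q(\cdot,\varphi)$ is monic, with degree independent of $\varphi$. If $\chi(\bar s)=0$, then $Q(\bar s,\cdot)\not\equiv0$ by the minimality of $\chi$. Let $p$ and $n$ be the orders of vanishing of $\chi$ and $Q(\cdot,0)$ at $s=0$. Then $\ell=p-n$.

*Test trajectories.* Fix a smooth $\Phi:\mathbb R^2\to[0,1]$ that equals $1$ on $[-1,1]^2$ and vanishes outside $(-2,2)^2$. Let $i_0=\lfloor N/2\rfloor$ and $2r\le R\le N/6$. For a zero $(s_0,\varphi)$ of $Q$ with $\varphi$ real, put

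$$\psi_j(t)=e^{s_0t+\mathrm i\varphi j}\,\Phi(j/R,t/R),\qquad q_{i_0+j}=\chi(D)\psi_j,\qquad w_{i_0+j}=\sum_lP_l(D)\psi_{j+l}.$$

For large $N$, the first and last $2r$ vehicles do not move, so the boundary controllers are never excited. Hence $q$ is exactly the response to $w$ with $v_0=0$, starting from rest at time $-2R$. Complex signals are allowed, since we can rotate the phase and take real parts. We have

$$e_{i_0}(0)=\chi(s_0)(e^{-\mathrm i\varphi}-1).\tag{19}$$

Expand $P_l(s_0+D)$ in powers of $D$, and expand $\Phi((j+l)/R,\cdot)$ in powers of $l/R$. The term of order zero vanishes because $Q(s_0,\varphi)=0$. Uniformly for bounded $s_0$, we obtain

$$|w(t)|\le Ce^{t\operatorname{Re}s_0}\Big(\sum_{\nu=1}^nR^{-\nu}|\nabla^\nu Q(s_0,\varphi)|+R^{-n-1}\Big),\tag{20}$$

where $\nabla^\nu$ collects the partial derivatives of order $\nu$. Furthermore, $w_{i_0+j}(t)$ vanishes where the cutoff is constant, so

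$$w_{i_0+j}(t)=0\quad\text{unless}\quad R/2\le\max\{|j|,|t|\}\le3R .\tag{21}$$

*Case 1: $Q(s_0,\varphi)=0$ for some real $\varphi$ and $\operatorname{Re}s_0>0$.* The roots depend continuously on $\varphi$, and $Q(\bar s,\cdot)$ has isolated zeros for each root $\bar s$ of $\chi$. After perturbing $\varphi$, we may therefore assume that (19) is nonzero. Take $R=N/6$. By (20), $|w(t)|\le C/N$ for $t\le0$. Causality gives $G_N\ge cN$.

*The roots in the remaining cases.* From now on, all roots have $\operatorname{Re}s\le0$ for real $\varphi$. Near the origin, $Q$ is a nonvanishing analytic function times $\prod_{j=1}^n(s-s_j(\varphi))$. The $s_j$ are convergent Puiseux series vanishing at $0$, and every determination of each series is a root. We claim that

$$s_j(\varphi)=\mathrm i\gamma_j\varphi+O(\varphi^2),\qquad\gamma_j\in\mathbb R .\tag{22}$$

Suppose not. Then the first term of $s_j$ that is not an imaginary multiple of $\varphi$ is $\gamma\varphi^{\varsigma}$, with $\gamma\neq0$ and $0<\varsigma<2$. If $\varsigma=1$, then $\operatorname{Re}\gamma\ne0$, and one sign of $\varphi$ gives a root with positive real part.

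If $\varsigma$ is not an integer, write $\varphi=|\varphi|e^{\mathrm i\pi h}$ with $h\in\mathbb Z$. The numbers $\gamma e^{\mathrm i\pi h\varsigma}$ are the vertices of a regular polygon centred at the origin, with at least three vertices. One of them has positive real part, and again there is an unstable root for small real $\varphi$. This proves (22).

*Case 2: all $\gamma_j$ vanish, or $n=0$.* Then $|Q(s,\varphi)|\le C(|s|+\varphi^2)^n$ near the origin. The Taylor series of $Q$ therefore contains only monomials $s^j\varphi^\nu$ with $2j+\nu\ge2n$. Take $R=N/6$ and $s=R^{-2}$. Then $\partial_\varphi^\nu Q(s,0)=O(R^{\nu-2n})$ for $\nu\le2n$. With $\Psi_i=\Phi((i-i_0)/R,0)$, Taylor's formula gives, uniformly in $j$,

$$\sum_lP_l(s)\Psi_{j-l}=O(R^{-2n}).\tag{23}$$

We may assume that $G_N<\infty$. Let $T_i$ be the transfer function from $q_0$ to $q_i$, with $T_0=1$. The transfer function from $v_0$ to $e_i$ is $(T_{i-1}-T_i)/s$, and its modulus is at most $G_N$ in the right half-plane. Hence $|1-T_i(s)|\le NG_Ns$.

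For interior vehicles, $\sum_lP_lT_{i+l}=0$. Multiplying by $\Psi_i$ and summing yields

$$Q(s,0)\sum_i\Psi_i=\sum_j(1-T_j(s))\sum_lP_l(s)\Psi_{j-l}.$$

The left side has modulus at least $cR^{1-2n}$. The right side has $O(R)$ nonzero terms, so by (23) its modulus is at most $CNG_NR^{-1-2n}$. Thus $G_N\ge cR^2/N$, which is of order $N$.

*Case 3: some $\gamma_j$ is nonzero, say $\gamma_1\ne0$.* By (22), $|Q(s,\varphi)|\le C(|s|+|\varphi|)^n$ near the origin, so $Q$ vanishes there to total order $n$. For large $R$, take $\varphi=R^{-1/2}$ and $s_0=s_1(\varphi)$. Then

$$|\nabla^\nu Q(s_0,\varphi)|\le C\varphi^{n-\nu}\quad(\nu\le n),\qquad e^{t\operatorname{Re}s_0}\le C\quad(|t|\le2R).$$

By (20), $|w|\le C\varphi^{n+1}$. By (19) and $\gamma_1\ne0$, $|e_{i_0}(0)|\ge c\varphi^{p+1}$. Multiplying the trajectory by a complex constant, we can arrange that

$$|w|\le1,\qquad e_{i_0}(0)\ge c\varphi^{\,p-n}=cR^{-\ell/2}.$$

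Now add these trajectories over all powers $R$ of $8$ between a fixed large $R_0$ and $N/6$. By (21), their disturbances have disjoint supports, so the sum still satisfies $|w|\le1$. Therefore

$$G_N\ge c\sum_RR^{-\ell/2}.$$

The right side has order $N^{-\ell/2}$ for $\ell<0$ and order $\log N$ for $\ell=0$. This proves (18). ∎

We say that a controller (17) *keeps constant spacing* if, for some $N>2r$, the gain $G_N$ is finite and a step in $v_0$ gives $e(t)\to0$. We call $p$, the highest order of a pole of the $K_l$ at the origin, its *number of integrators*. Any realisation driven by gaps and speeds has at least $p$ states.

**Corollary 3 (Three Integrators Are Necessary).** *Suppose that a controller (17) keeps constant spacing. If $p=0$, $1$ or $2$, then $G_N$ is at least of order $N$, $\sqrt N$ or $\log N$, respectively. In particular, reference-free DSS requires $p\ge3$, and (3) has the least possible order in this class.*

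*Proof.* The transfer functions $(T_{i-1}-T_i)/s$ are stable and vanish at $s=0$. Hence $T_i=1+O(s^2)$. At an interior vehicle,

$$Q(s,0)=\sum_lP_l(s)\,(1-T_{i+l}(s))=O(s^2).$$

Thus $n\ge2$ and $\ell\le p-2$, and Theorem 2 applies. ∎

Without the constant-spacing requirement, finiteness of $G_N$ still gives $T_i=1+O(s)$ and $n\ge1$. A bounded gain then requires $p\ge2$.

This has a consequence for smooth nonlinear controllers. A linear gain bound passes to the linearisation, because solutions are differentiable with respect to the inputs on finite intervals. Consider identical, time-invariant controllers with the single integrator of [17], whose coupling functions depend only on neighbouring gaps and speeds. No such controller has a linear gain from $(v_0-v^\star,w)$ to the gap deviations that is independent of $N$.

## 5 Case Study: Fewer Integrators

We keep the model of Section 4 and the signals $y_i$, $\eta_i$ and $\phi_i$ of (3) and (11). Consider the following controllers, which also use relative speeds.

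| Integrators | Control law | $\ell$ | Order of $G_N$ |
|---|---|---|---|
| 0 | $u_i=\phi_i$ | $-2$ | $N$ |
| 1 | $u_i=\phi_i-ay_i$ | $-1$ | $\sqrt N$ |
| 2 | $u_i=\phi_i-a(2y_i+\eta_i)$ | $0$ | $\log N$ |
| 3 | (3), with C2 | $1$ | $1$ |

**Proposition 3 (Sharpness).** *Under C1, these controllers keep constant spacing, and $G_N$ has exactly the orders shown.*

*Proof.* The last row follows from Theorem 1. Its gain is bounded below because $e_1$ responds to a step in $v_0$ with initial slope one, and (15) bounds $v_1$ and $\dot v_1$ uniformly in $N$.

In the first three rows, respectively,

$$\dot y=w,\qquad\dot y=w-ay,\qquad\dot y=w-a(2y+\eta).$$

From rest with $w=0$ we have $y\equiv0$, so Proposition 1 shows that a step in $v_0$ gives $e\to0$. The lower bounds follow from Theorem 2.

For the upper bounds, repeat the argument for (9) with $\omega=0$. Then $g=1$ and the loop gain is $\rho$. By Lemma 1,

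$$\int_0^\infty|L^\nu e^{-tL}|\,dt=O(N),\ O(\sqrt N),\ O(\log N)\qquad\text{for }\nu=0,1,2 .$$

In the first row, use $B=\beta+y$ and $A=\alpha+y$. By (7), these variables and $e_1$ form a closed system in which the two waves are forced by $w$. Also $ae_i+be_{i+1}=B_i-A_i$. This gives $O(N)$.

In the second row, $y$ is bounded by a multiple of $\sup|w|$. It enters the waves in (7) through $Ly$ and $L^Ty$, apart from bounded boundary terms. This gives $O(\sqrt N)$.

In the third row, both $y$ and $\eta$ are bounded by a multiple of $\sup|w|$. The variables $\beta+L\eta$ and $\alpha+\rho L^T\eta$ are forced by $aL^2\eta$ and $b\rho(L^T)^2\eta$, with the same boundary terms. This gives $O(\log N)$. ∎

## 6 Conclusion

Integral action can replace the global reference in a constant-spacing platoon. Three integrators per vehicle give a length-independent bound on gaps, speeds and control inputs, reject constant disturbances, and achieve the optimal order of decay time. Among identical communication-free linear controllers of finite range that keep constant spacing, fewer integrators cannot give such a bound, and the resulting growth rates are known exactly.

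The constant $\kappa$ has not been optimised. As in [7, 17], the measurements are assumed exact. A constant speedometer offset is harmless, because it is absorbed by $\theta_i$. A range offset is not: if every rear sensor reads $\varepsilon$ more than the front sensor observing the same gap, then the steady errors are $e_i=(N-i)\varepsilon$. Robustness to such errors, and necessary conditions for non-identical controllers or nonlinear gains, are not settled here.
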